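# Marginal Augmentation With Improper Working Priors: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

Marginal augmentation accelerates a data augmentation sampler by transforming the missing data with an unidentifiable *working parameter*, whose prior is often improper. The general result that van Dyk and Meng (2001) give for such priors is their Lemma 1. Under a convergence condition and an invariance condition, it asserts that the draws of the model parameter form a Markov chain whose kernel is a limit of kernels from proper priors. We show that the limit assertion is false as stated. We then prove both assertions in a few lines, with pointwise convergence replaced by convergence in probability. A second short argument needs no limit. If the invariance condition holds and the prior admits a *normalizing weight*, as right Haar measure does when the augmented-data posterior is proper, then the chain is an ordinary data augmentation chain. For such priors, one identity shows that the corrected convergence condition is necessary and that no proper working prior gives a faster chain. Under propriety, rank, and sample-size assumptions, this validates van Dyk and Meng's samplers for the $t$ model, for probit regression, and for mixed-effects models with a full matrix working parameter. Under the same assumptions, their lower triangular sampler does not preserve the posterior when there are two or more random effects.

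**Key Words:** Data augmentation; Haar measure; Markov chain Monte Carlo; Mixed-effects models; Parameter expansion; Probability limit.

## 1. DATA AUGMENTATION AND IMPROPER WORKING PRIORS

Suppose a posterior density $\pi(\theta)$ is the marginal of a more tractable density $\pi(\theta,u)$. The data augmentation (DA) algorithm of Tanner and Wong (1987) alternates between the two conditional distributions. Meng and van Dyk (1999) and Liu and Wu (1999) accelerated it by replacing the missing data $U$ with a random transformation $\mathcal D_\alpha U$. The best performance often comes from an improper prior on $\alpha$. There is then no joint probability distribution behind the sampler, so its validity requires proof.

There are two established approaches. The first expresses the sampler as a limit of valid samplers. Lemma 1 of van Dyk and Meng (2001), the one general theorem of that article, offers sufficient conditions for this. We refer to the article as vDM.

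The second approach uses Haar measure. It was developed by Liu and Wu (1999) for unimodular groups and extended by Liu and Sabatti (2000). The closest work to ours is Hobert and Marchev (2008). They proved, without unimodularity, that the Haar sampler is a DA algorithm and is at least as good as any sampler whose proper working prior is independent of $\theta$. Their argument constructs reversible moves on the missing-data space through Jacobian identities. It then represents the Haar sampler as an improvement of each proper-prior sampler and applies a comparison theorem. See also Khare and Hobert (2011), Choi and Hobert (2016), and the survey by Roy, Khare, and Hobert (2024). Yu and Meng (2011) connect the Haar sampler with reparameterizations of the missing data.

**Lemma 1 of vDM cannot be proved as stated, because its second conclusion is false.** We prove its first conclusion as stated. We prove its second under a corrected hypothesis, which for right Haar priors is also necessary.

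Our main simplification concerns what the lemma was meant to deliver, namely validity of the sampler. Multiplying a joint density by a function of the conditioning variable leaves the conditional density unchanged. A suitable multiplier therefore makes the improper model proper without changing the sampler. This argument uses no limit, auxiliary Markov move, Jacobian identity, or comparison theorem.

Several ingredients are borrowed. The distinction between pointwise and probability limits of posteriors is due to Stone (1970, 1976); see Wallstrom (2007). Our multiplier is built like the cutoff functions of invariant integration (Bourbaki 1963, chap. 7). Akaike (1980) interpreted improper priors through data-dependent proper ones. The treatment of DA kernels as conditional expectations follows Liu, Wong, and Kong (1994).

Section 2 states the lemma and gives counterexamples. Section 3 contains the general proofs. Sections 4 and 5 apply them to the three models of vDM, and Section 6 records the limitations.

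## 2. THE LIMITING LEMMA AND ITS FAILURE

### 2.1 Two Schemes and Two Conditions

The observed data are fixed and suppressed. Spaces are standard Borel, functions are jointly measurable, and densities are taken with respect to $\sigma$-finite measures.

Let $(\theta,U)$ have the proper density $\pi(\theta,u)$. Let $\{\mathcal D_\alpha,\alpha\in\mathcal A\}$ be one-to-one maps of the missing-data space, one of which is the identity. Write $p(\theta,w|\alpha)$ for the density of $(\theta,\mathcal D_\alpha U)$.

A $\sigma$-finite working prior $p_0$ gives a formal posterior $p_0(\theta,\alpha|w)$ proportional to $p(\theta,w|\alpha)\,p_0(d\alpha)$. Its normalizing constant and its $\theta$ marginal are

$$c(w)=\iint p(\theta,w|\alpha)\,d\theta\,p_0(d\alpha),\qquad p_0(\theta|w)=\frac1{c(w)}\int p(\theta,w|\alpha)\,p_0(d\alpha).\tag{2.1}$$

As in vDM, this posterior is assumed proper throughout; that is, $0<c(w)<\infty$. The two samplers are as follows.

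**Scheme 1** (proper working prior $r$): Draw $U$ from $\pi(u|\theta^{(t)})$ and $\alpha$ from $r$. Draw $\theta^{(t+1)}$ from the posterior of $\theta$ given $W_r=\mathcal D_\alpha U$.

**Scheme 2** (working prior $p_0$): Draw $U$ from $\pi(u|\theta^{(t)})$. Draw $(\theta^{(t+1)},\alpha^{(t+1)})$ from $p_0(\theta,\alpha|\mathcal D_{\alpha^{(t)}}U)$.

Lemma 1 of vDM has two hypotheses.

**Condition 1.** There are proper working priors $r_k$ whose posteriors for $(\theta,\alpha)$ given $w$ converge to $p_0(\theta,\alpha|w)$, for each $w$.

**Condition 2.** $p_0(\theta|\mathcal D_\alpha u)=p_0(\theta|u)$ for all $\alpha$ and $u$.

The lemma concludes that $\{\theta^{(t)}\}$ is Markovian under Scheme 2, and that its kernel is the limit of the Scheme 1 kernels under $r_k$. Convergence at fixed $w$ is the sense in which vDM use Condition 1 in their proof and verify it in their Appendix.

In what follows, $h$ is a bounded function of $\theta$, expectations are taken with $(\theta,U)\sim\pi$, and $\langle g,h\rangle=\mathrm E[g(\theta)h(\theta)]$. Define the posterior means

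$$h_r(w)=\mathrm E[h(\theta)|W_r=w],\qquad h_0(w)=\int h(\theta)p_0(\theta|w)\,d\theta,$$

and the kernels

$$K_rh(\theta)=\mathrm E[h_r(W_r)|\theta],\qquad K_0h(\theta)=\mathrm E[h_0(U)|\theta].$$

Thus $K_r$ is the Scheme 1 kernel. It preserves $\pi$, and $\langle h,K_rh\rangle=\mathrm E[h_r(W_r)^2]$.

### 2.2 Counterexamples

Condition 1 places no restriction on $p_0$ (compare Wallace 1959). Take any positive $p_0$-integrable function $f$, set $r_k(d\alpha)\propto\min\{1,kf(\alpha)\}\,p_0(d\alpha)$, and apply monotone convergence.

For an explicit failure of the lemma, we adapt Stone's exponential-prior example, as presented by Wallstrom (2007). Let $Y|\theta,U\sim\mathrm N(\theta-U,1)$ and $U\sim\mathrm N(0,1)$, with a flat prior on $\theta$, and observe $Y=0$. Under the posterior,

$$U\sim\mathrm N(0,1),\quad\theta|U\sim\mathrm N(U,1),\quad\theta\sim\mathrm N(0,2),\quad U|\theta\sim\mathrm N(\theta/2,1/2).$$

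Take $\mathcal D_\alpha u=u+\alpha$, $p_0(d\alpha)=e^\alpha d\alpha$, and $r_k=\mathrm N(k,k)$. Given $w$, the posterior of $U=w-\alpha$ is

$$\mathrm N\!\left(\frac{w-k}{k+1},\frac k{k+1}\right)\ \text{under }r_k,\qquad\mathrm N(-1,1)\ \text{under }p_0.$$

In both cases $\theta|U,w\sim\mathrm N(U,1)$. Condition 1 therefore holds, both for densities and in total variation. Condition 2 holds because $p_0(\theta|w)$ is the $\mathrm N(-1,2)$ density for every $w$. Nevertheless,

$$K_{r_k}(\theta,\cdot)=\mathrm N\!\left(\frac\theta{2(k+1)},\,2-\frac1{2(k+1)^2}\right)\longrightarrow\mathrm N(0,2),\qquad K_0(\theta,\cdot)=\mathrm N(-1,2).$$

Scheme 2 is not the limit of Scheme 1, and it samples the wrong distribution. The published proof takes a limit at fixed $w$ and then evaluates it at $W_{r_k}$, whose distribution moves with $k$.

Requiring $p_0$ to be Haar measure does not rescue the limit. In the same model, let $p_0$ be Lebesgue measure, so that $K_0(\theta,\cdot)=\mathrm N(0,2)$, and let

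$$r_k=k^{-1}\mathrm N(0,k)+(1-k^{-1})\mathrm N(k,1).$$

At fixed $w$, the posterior probability of the second component tends to zero, so both conditions hold. For $h(\theta)=\operatorname{sign}\theta$ we have $\langle h,K_0h\rangle=0$. The Cauchy–Schwarz inequality, however, gives

$$\langle h,K_{r_k}h\rangle\ge\{\mathrm E[\operatorname{sign}(\theta)\operatorname{sign}(W_{r_k}-k)]\}^2.$$

The right side has a positive limit, because $(\theta,W_{r_k}-k)$ converges to a centered normal pair with correlation $1/2$.

## 3. MARGINAL AUGMENTATION WITH AND WITHOUT A LIMIT

### 3.1 The Corrected Lemma

The two posteriors must be compared at the augmented data that Scheme 1 actually generates. Put

$$\varepsilon_r(h)=\mathrm E\big[\{h_r(W_r)-h_0(W_r)\}^2\big].$$

**Condition 1′.** The proper working priors $r_k$ satisfy $\varepsilon_{r_k}(h)\to0$ for every bounded $h$.

Equivalently, the difference between the two posterior means tends to zero in probability.

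**Theorem 1.** *Under Condition 2, the subchain $\{\theta^{(t)}\}$ of Scheme 2 is Markovian with kernel $K_0$. If Condition 1′ also holds, then $K_{r_k}h(\theta)\to K_0h(\theta)$ for every bounded $h$ and every $\theta$ outside a fixed $\pi$-null set, and $\pi$ is stationary for $K_0$.*

**Proof:** As vDM observed, the density of $\theta^{(t+1)}$ given the entire past is

$$\int p_0(\cdot|\mathcal D_{\alpha^{(t)}}u)\,\pi(u|\theta^{(t)})\,du=\int p_0(\cdot|u)\,\pi(u|\theta^{(t)})\,du.$$

This proves the first assertion. Condition 2 also gives $h_0(U)=h_0(W_{r_k})$, so

$$|K_{r_k}h(\theta)-K_0h(\theta)|\le\mathrm E[\delta_k(U)|\theta],\qquad\delta_k(u)=\int|h_{r_k}-h_0|(\mathcal D_\alpha u)\,r_k(d\alpha).$$

The $\delta_k$ are uniformly bounded, and $\mathrm E\,\delta_k(U)\le\varepsilon_{r_k}(h)^{1/2}\to0$. Their expectations therefore tend to zero under every law that is absolutely continuous with respect to the law of $U$. Outside a fixed null set of $\theta$, $\pi(\cdot|\theta)$ is such a law. Stationarity follows by bounded convergence in $\mathrm E[K_{r_k}h(\theta)]=\mathrm E[h(\theta)]$. □

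### 3.2 Removing the Limit

Call a function $\phi\ge0$ a *normalizing weight* for $p_0$ if

$$\int\phi(\mathcal D_\alpha u)\,p_0(d\alpha)=1\quad\text{for }\pi\text{-almost every }u.\tag{3.1}$$

In other words, $\phi(\mathcal D_\alpha u)\,p_0(d\alpha)$ is a proper working prior that depends on the missing data.

In the next theorem, the competing prior $r$ may depend on $\theta$. The definitions of $W_r$, $h_r$, $K_r$, and $\varepsilon_r$ are unchanged, with $\alpha$ drawn from $r(d\alpha|\theta)$.

**Theorem 2.** *Suppose Condition 2 holds and $p_0$ has a normalizing weight. Then:*

*(a) $K_0$ is the kernel of an ordinary DA algorithm for $\pi$. In particular, it is reversible with stationary distribution $\pi$.*

*(b) For every proper working prior $r(d\alpha|\theta)$ and every bounded $h$,*

$$\langle h,K_rh\rangle-\langle h,K_0h\rangle=\varepsilon_r(h)\ge0.\tag{3.2}$$

*(c) Condition 1′ is necessary, as well as sufficient, for the convergence of kernels in Theorem 1.*

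**Proof:** Given $(\theta,U)\sim\pi$, draw $\alpha$ from $\phi(\mathcal D_\alpha U)\,p_0(d\alpha)$ and put $W=\mathcal D_\alpha U$. By (2.1), the density of $(\theta,W)$ is

$$\phi(w)\int p(\theta,w|\alpha)\,p_0(d\alpha)=\phi(w)\,c(w)\,p_0(\theta|w).$$

Hence $\mathrm E[h(\theta)|W]=h_0(W)=h_0(U)$, and $K_0$ is the DA kernel of the pair $(\theta,W)$. In particular, $\langle g,K_0h\rangle=\mathrm E[g_0(U)h_0(U)]$ is symmetric in $g$ and $h$. This proves (a).

For (b), use $h_0(W_r)=h_0(U)$ to obtain

$$\mathrm E[h_r(W_r)h_0(W_r)]=\mathrm E[h(\theta)h_0(U)]=\langle h,K_0h\rangle=\mathrm E[h_0(W_r)^2].$$

Expanding the square in $\varepsilon_r(h)$ now gives (3.2). Part (c) follows from (3.2) by bounded convergence. □

The geometric rate of a DA algorithm with kernel $K$ is the supremum of $\langle h,Kh\rangle$ over $h$ with mean zero and variance one; this is Equation (2.2) of vDM. Bounded functions are dense in $L^2(\pi)$, so (3.2) shows that the rate of $K_0$ is at most that of every $K_r$.

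The weight has a direct interpretation. Let $\pi_U$ be the density of $U$. Draw $W\sim\pi_U$ and then $(\theta,\alpha)$ from $p_0(\theta,\alpha|W)$. The updated missing data $\mathcal D_\alpha^{-1}W$ have density $\pi_U(u)\int\phi(\mathcal D_\alpha u)\,p_0(d\alpha)$, where $\phi=\pi_U/c$. A weight therefore exists whenever this update preserves the posterior of the missing data.

### 3.3 Right Haar Measure

Neither theorem requires a group. When there is one, it supplies the weight.

**Result 3.1.** *Suppose $\mathcal A$ is a group, $\mathcal D_{\alpha a}=\mathcal D_\alpha\mathcal D_a$, and $p_0$ is invariant under each right translation $\alpha\mapsto\alpha a$. If the posterior in (2.1) is proper, then $p_0$ has a normalizing weight.*

**Proof:** Let $f$ be an everywhere positive probability density on the missing-data space. Put

$$\psi=f/c,\qquad\Psi(u)=\int\psi(\mathcal D_\alpha u)\,p_0(d\alpha)>0.$$

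Since $\mathrm E\,\Psi(U)=\int\psi(w)c(w)\,dw=1$, $\Psi(U)$ is almost surely finite. Right invariance gives $\Psi(\mathcal D_au)=\Psi(u)$. Thus $\phi=\psi/\Psi$, taken to be zero where $\Psi=\infty$, satisfies (3.1). □

This completes the general argument. The rest of the article concerns the particular samplers of vDM.

## 4. APPLICATION: THE MULTIVARIATE $t$ MODEL AND PROBIT REGRESSION

Two observations serve both this section and the next.

First, *Condition 2 holds for a group of affine maps whenever each left translation multiplies $p_0$ by a constant.* With Lebesgue densities,

$$p(\theta,w|\alpha)=\frac{\pi(\theta,\mathcal D_\alpha^{-1}w)}{|\det\mathcal D_\alpha|},\qquad\text{so}\qquad p(\theta,\mathcal D_aw|a\alpha)=\frac{p(\theta,w|\alpha)}{|\det\mathcal D_a|}.$$

Replacing $w$ by $\mathcal D_aw$ therefore multiplies both integrals in (2.1) by the same constant.

Second, we use a standard convergence theorem (Tierney 1994, Theorem 1 and Corollary 1). Suppose a kernel preserves a probability distribution $\pi$ and has, from every state, a strictly positive density with respect to $\pi$. Then the chain is positive Harris recurrent and converges to $\pi$ in total variation from every state. We call such a chain *ergodic*. In all three models, $\pi(\theta,u)$ is positive on the product of the parameter space and the missing-data space. The same is then true of $p_0(\theta|u)$, so $K_0$ is ergodic as soon as it preserves $\pi$.

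In the $t$ model, $U$ is the vector of $n$ latent precision weights. In probit regression, it is the vector of $n$ latent normal scores, whose signs are observed. In each case $U$ ranges over an open orthant. The recommended sampler in Sections 6 and 7 of vDM is Scheme 2 with $\mathcal D_\alpha u=\alpha u$ and $p_0(d\alpha)=d\alpha/\alpha$ on $(0,\infty)$.

**Result 4.1.** *If the target posterior is proper, each of these two samplers is reversible and ergodic, and satisfies (3.2).*

**Proof:** Here $c(w)=\int_0^\infty\pi_U(tw)\,t^{n-1}dt>0$. By polar coordinates, $c$ is finite outside a cone of Lebesgue measure zero, which we discard. The prior is invariant under left and right translations. The two observations, Result 3.1, and Theorem 2 now apply. □

## 5. APPLICATION: MIXED-EFFECTS MODELS

### 5.1 The Two Samplers

For $i=1,\dots,m$, let

$$y_i=X_i\beta+Z_i\xi+Z_ib_i+e_i,\qquad b_i\sim\mathrm N_q(0,T),\quad e_i\sim\mathrm N(0,\sigma^2I),$$

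with all $b_i$ and $e_i$ independent. There are $n$ scalar responses in all, and $\beta\in\mathbb R^p$. The prior density of $\theta=(\beta,\xi,\sigma^2,T)$ is proportional to $\sigma^{-2}|T|^{-1/2}$.

The missing data are $b=(b_1,\dots,b_m)$. The working parameter $\alpha=(\Upsilon,\gamma)$ sends $b_i$ to $w_i=\Upsilon^{-1}b_i+\gamma$, where the nonsingular matrix $\Upsilon$ is either full or lower triangular.

Put $\tilde\xi=\xi-\Upsilon\gamma$ and $T=\Upsilon\tilde T\Upsilon^\top$, so that $dT=|\det\Upsilon|^{q+1}d\tilde T$. Under a working prior $\rho(\Upsilon)\,d\Upsilon\,d\gamma$, the formal posterior given $w$ is proportional to

$$\rho(\Upsilon)|\det\Upsilon|^q\left[\sigma^{-2}\prod_i\mathrm N(y_i;X_i\beta+Z_i\tilde\xi+Z_i\Upsilon w_i,\sigma^2I)\right]\left[|\tilde T|^{-1/2}\prod_i\mathrm N(w_i;\gamma,\tilde T)\right].\tag{5.1}$$

For both forms of $\Upsilon$, vDM take $\rho=|\det\Upsilon|^{-q}$. Their Equations (8.6)–(8.9) draw independently from the two brackets at $w=b$.

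**Assumption M.** The target posterior is proper and $m>2q$. For at least one $w$, the linear regression in the first bracket of (5.1), with $\Upsilon$ full, has a design matrix of full column rank and a positive residual sum of squares.

The last requirement implies $n>p+q+q^2$. It says that some polynomial minor is nonzero, so it holds for almost every $w$. The set on which it holds is invariant, because an invertible affine map of the $w_i$ preserves the column space of the design. We take this set as the missing-data space.

On this set the first bracket is integrable, for either form of $\Upsilon$. Full rank also prevents the $w_i$ from lying in a hyperplane. The second bracket is therefore a proper normal–inverse Wishart kernel, with $m-q-1>q-1$ degrees of freedom.

### 5.2 Validity and Comparisons

**Result 5.1.** *Suppose Assumption M holds.*

*(a) The full matrix sampler of vDM is reversible and ergodic. Its geometric rate is at most that of any DA algorithm for the same posterior whose missing data are $A(\theta)b_i+a(\theta)$, $i=1,\dots,m$, with $A(\theta)$ nonsingular.*

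*(b) If $q\ge2$, the lower triangular sampler of vDM satisfies Conditions 1 and 2 but does not preserve the target posterior. It becomes reversible and ergodic for that posterior when $\rho$ is replaced by $\rho_H(\Upsilon)=\prod_{j=1}^q|\Upsilon_{jj}|^{-j}$.*

**Proof:** Composition of the maps gives the group law

$$(\Upsilon,\gamma)(\Upsilon',\gamma')=(\Upsilon'\Upsilon,\ \gamma+\Upsilon^{-1}\gamma').$$

Left translations have constant Jacobians, and both $|\det\Upsilon|^{-q}$ and $\rho_H$ are multiplicative. By Section 4, Condition 2 holds for each prior whose formal posterior is proper. Condition 1 then holds by Section 2.2.

For full matrices, right translation by $(\Upsilon',\gamma')$ has Jacobian $|\det\Upsilon'|^q$. Thus $|\det\Upsilon|^{-q}d\Upsilon\,d\gamma$ is right invariant, and Result 3.1 and Theorem 2 apply. For the comparison in (a), let $r(\cdot|\theta)$ in (3.2) be the point mass at $(A(\theta)^{-1},a(\theta))$.

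For triangular matrices, $\Upsilon'$ acts on column $l$ of $\Upsilon$ through its block with indices $l,\dots,q$. The Jacobian is therefore $\prod_l\prod_{j\ge l}|\Upsilon'_{jj}|=\prod_j|\Upsilon'_{jj}|^j$, and the right invariant density is $\rho_H$. With this prior, the factor in front of the brackets in (5.1) becomes

$$s(\Upsilon)=\prod_{j=1}^q|\Upsilon_{jj}|^{q-j}.$$

Under the first bracket, the free entries of $\Upsilon$ have a nondegenerate multivariate $t$ distribution. Its degrees of freedom, $n-p-q-q(q+1)/2$, exceed the degree $q(q-1)/2$ of $s$. Hence $s$ is integrable and the formal posterior under $\rho_H$ is proper. Result 3.1 and Theorem 2 show that the corresponding kernel $K_H$ is reversible for $\pi$, and it is ergodic by Section 4.

It remains to show that the triangular kernel $K_0$ of vDM does not preserve $\pi$. Let $L(T)$ be the lower Cholesky factor of $T$, and put

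$$\tau(T)=s(L(T)),\qquad h(\theta)=\frac{\tau(T)}{1+\tau(T)}.$$

The matrices $L(\Upsilon\tilde T\Upsilon^\top)$ and $\Upsilon L(\tilde T)$ agree up to column signs, so $\tau(T)=s(\Upsilon)\tau(\tilde T)$. For fixed $b$ and $\tilde T$, the new value of $h$ is thus a strictly increasing function of $s(\Upsilon)$. When $q\ge2$, $s(\Upsilon)$ is not almost surely constant.

The two kernels draw $b$ and $\tilde T$ in the same way, but $K_H$ weights the law of $\Upsilon$ by $s(\Upsilon)$. This raises the conditional mean of $h$ by $\operatorname{cov}(s,h)/\mathrm E(s)>0$. Consequently $K_0h(\theta)<K_Hh(\theta)$ for every $\theta$, and

$$\mathrm E[K_0h(\theta)]<\mathrm E[K_Hh(\theta)]=\mathrm E[h(\theta)].$$

Thus $\pi$ is not stationary for $K_0$. □

Part (a) covers every conditional augmentation in Equation (8.10) of vDM, provided the model prior is held fixed. For the full matrix sampler, it gives an exact, finite-sample version of their Comparison 1.

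Part (b) shows that Lemma 1 fails in the very application for which vDM use it, since a limit of kernels preserving $\pi$ would also preserve $\pi$. When $q=2$, $\tau(T)=\sqrt{T_{11}}$, so the one-step bias is toward small $T_{11}$. This agrees in direction with the excess of small values of $T_{11}$ that vDM report for the triangular sampler in their Section 8.3 and tentatively attribute to numerical instability. We have not rerun that experiment.

## 6. WARNINGS AND FUTURE WORK

### 6.1 Limitations

Theorem 1 strengthens one hypothesis of the original lemma. Section 2.2 shows that some strengthening is unavoidable. Theorem 2 shows that ours is the weakest possible when a normalizing weight exists, but we do not claim necessity otherwise.

Nor do we claim that a sequence satisfying Condition 1′ always exists. Stone (1970) showed, in group models, that probability limits place a restriction on the group itself. Parts (a) and (b) of Theorem 2 need no such sequence.

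Our comparisons are per iteration and concern the samplers themselves. We do not address Results A.1–A.3 of vDM, which concern their EM approximation.

### 6.2 An Open Direction

Condition 2 excludes priors such as $\alpha^{-1}e^{-1/\alpha}d\alpha$ in the $t$ model, for which the update of $\theta$ depends on the current working parameter. Meng and van Dyk (1999) found that such a sampler can still have the correct limiting distribution. It would be useful to know whether an approximate form of (3.1) accounts for these cases as well.
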